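# Nonparametric Regression in Several Variables: Which Derivatives Can Be Consistently Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth function $f$ of $d$ variables is observed with independent errors at arbitrary design points $t_1,t_2,\ldots$. For $d=1$, Li (1982) showed that the derivatives which can be consistently estimated at a given point form an initial segment $f,f',f'',\ldots$. We determine, in every dimension, which sets of partial derivatives can be exactly the consistently estimable ones for sufficiently smooth $f$. If $d\ne2$, every set closed under lowering of the orders occurs. If $d=2$, there is precisely one further restriction, expressed by a Newton polygon. For instance, the derivatives $\partial_x^i\partial_y^jf$ with $i<a$, $j<b$ form such a set if and only if $\gcd(a,b)\le2$. We also study the space of all estimable linear combinations of derivatives. When $d\le 2$, or when this space is finite dimensional, the spaces that occur are exactly those spanned by successive derivatives along curves. This description fails in general for $d\geq 3$.

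*AMS Subject Classification:* Primary 62G05; Secondary 62K05, 13B22.

*Keywords and Phrases:* Consistent region, curve selection, limiting point, Newton polygon, nonparametric regression, partial derivatives, real integral closure.

## 1. Introduction.

Li (1982) characterized the consistently estimable bounded linear (c.e.b.l.) functionals in a regression model whose parameter lies in a Hilbert space, extending the work of Wu (1980) on least squares. For a response curve on an interval, he deduced that $f^{(k)}(t^*)$ is estimable exactly when $\sum(t_i-t^*)^{2k}$ diverges over every neighborhood of $t^*$. A single number, the degree of the limiting point $t^*$, thus tells which derivatives are estimable there. We ask what takes the place of this number for a response surface.

Let $K=[-1,1]^d$, let $t_1,t_2,\ldots$ be any sequence in $K$, and suppose that

$$y_i=f(t_i)+\varepsilon_i. \tag{1.1}$$

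Here $f$ belongs to the Sobolev space $W_2^m=W_2^m(K)$ with $m>d/2$. The errors are i.i.d. with mean zero, finite variance and finite Fisher information. Call a function $g$ *bad* if $\sum g(t_i)^2<\infty$. Theorem 2.1 of Li (1982) gives the following criterion.

(1.2) *A bounded linear functional on $W_2^m$ has estimators converging in probability to its value, for every $f\in W_2^m$, if and only if it vanishes on all bad functions in $W_2^m$.*

We study an interior point of $K$, which we take to be the origin. A differential operator $L$ with constant coefficients is *consistent* if $f\mapsto Lf(0)$ is a c.e.b.l. functional on $W_2^m$ for some $m>\operatorname{order}(L)+d/2$. The same then holds for all larger $m$. The consistent operators form the *consistent space* $V$ of the design. Its *consistent set* is

$$A=\{\alpha\in\mathbb N^d:\partial^\alpha\in V\},\qquad \mathbb N=\{0,1,2,\ldots\}.$$

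Which spaces $V$ and which sets $A$ can occur?

It is easily seen that $A$ is a *lower set*: if $\alpha\in A$ and $\beta\le\alpha$ coordinatewise, then $\beta\in A$. One might expect no other restriction. In the algebraic theory of finite designs (see Pistone and Wynn 1996), every finite lower set indexes a polynomial model identified by a suitable design. Yet we shall see that a planar design which permits the estimation of $f_{xxyy}(0)$ also permits the estimation of $f_{xxx}(0)$ or of $f_{yyy}(0)$. Thus the $3\times3$ rectangle of indices never occurs, although the $2\times 2$ and $3\times4$ rectangles do. Such restrictions exist in dimension two only.

Section 2 treats the spaces $V$. If $d\le2$ or $\dim V<\infty$, every design has the same consistent space as a union of one-dimensional designs placed on curves, each with a degree in Li's sense. Section 3 discusses the role of $m$ and shows that the hypothesis on $d$ and $V$ cannot be dropped. Section 4 determines all consistent sets, finite or infinite, in every dimension. The designs needed there are constructed in the Appendix.

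The closest work in several variables known to us concerns observations without error. Fefferman and Shaviv (2022a) study the ideal of $m$-jets of $C^m$ functions vanishing on a set, and prove that it has a certain closure property. They obtain the converse, with a classification, when $m+d\le5$ (2022b). The bounded division of Section 2 is akin to their closure property. Our problem differs in that errors are present, the orders are unrestricted and the smoothness is taken sufficiently large.

We also use several ideas from algebraic geometry. Testing membership in an ideal along curves comes from the theory of integral closure (Lejeune-Jalabert and Teissier 2008; for real versions, Brumfiel 1979 and Gaffney 1992). The reduction of planar ideals to ideals of finite codimension is as in Zariski (1938). The splitting of a multiple root in the Appendix goes back to Hartshorne (1966).

## 2. Main results.

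Let $\mathcal D$ be the space of differential operators with constant real coefficients. Let $\mathcal R=\mathbb R[[x_1,\ldots,x_d]]$ be the ring of formal power series and $\mathfrak m$ its maximal ideal. Write $G^{[n]}$ for the sum of the terms of degree at most $n$ in $G\in\mathcal R$. The pairing $(L,G)\mapsto LG(0)$ identifies $\mathcal R$ with the algebraic dual of $\mathcal D$. Hence $V^{\perp\perp}=V$ for every subspace $V$ of $\mathcal D$.

We use the following standard facts.

* $\mathcal R$ is a Noetherian local ring of dimension $d$ with unique factorization.
* In a Noetherian local ring with maximal ideal $\mathfrak n$, every ideal $J$ equals $\bigcap_\nu(J+\mathfrak n^\nu)$, and a prime minimal over two elements has height at most two (Krull's theorems; see Matsumura 1986).
* Every element of $\mathcal R$ is the Taylor series of a $C^\infty$ function (Borel's theorem).
* If $z$ is in the closure of a set defined by finitely many polynomial equations and strict inequalities, there is a real analytic curve $z(s)$ with $z(0)=z$ which lies in the set for small $s>0$ (curve selection; Milnor 1968, Lemma 3.1).

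A function $g$ defined near $0$ is a *bad germ* if $\sum_{t_i\in N}g(t_i)^2<\infty$ for some neighborhood $N$ of $0$. The *$r$-jet* of a function or series is its Taylor polynomial of degree $r$ at $0$.

**Lemma 2.1.** *Let $V$ be the consistent space of a design. Then $G\in V^\perp$ if and only if, for every $r$, some bad germ of class $C^r$ has the same $r$-jet as $G$. In particular, $V^\perp$ is an ideal.*

*Proof.* Let $B_r$ be the set of series whose $r$-jet is that of a bad $C^r$ germ. It is an ideal containing $\mathfrak m^{r+1}$, so $B_r^{\perp\perp}=B_r$. Since $W_2^m\subset C^r$ for $m>r+d/2$, (1.2) gives $B_r^\perp\subset V$.

A bad $C^m$ germ, multiplied by a suitable cutoff, is a bad function in $W_2^m$. So an operator which is consistent on $W_2^m$ lies in $B_m^\perp$. Thus $V=\bigcup_r B_r^\perp$ and $V^\perp=\bigcap_r B_r$. □

An *arc* is a $d$-tuple $\gamma(s)$ of real formal power series without constant terms. Write $\operatorname{ord}_\gamma G$ for the order in $s$ of $G(\gamma(s))$, which is $\infty$ if $G$ vanishes on $\gamma$. Let $V(\gamma,k)\subset\mathcal D$ be the span of the functionals

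$$G\longmapsto \frac{d^j}{ds^j}G(\gamma(s))\Big|_{s=0},\qquad 0\le j\le k .$$

This space depends only on the terms of $\gamma$ of degree at most $k$, so $\gamma$ may be taken to be polynomial. Its annihilator is the ideal $\{G:\operatorname{ord}_\gamma G>k\}$.

We say that $V$ is *spanned by arcs* if it is a sum of spaces $V(\gamma,k)$. With $I=V^\perp$, this is equivalent to the following condition.

(2.1) *For each $G\notin I$ there is an arc $\gamma$ such that $\operatorname{ord}_\gamma G<\operatorname{ord}_\gamma F$ for all $F\in I$.*

Indeed, (2.1) says that the sum of all the spaces $V(\gamma,k)$ contained in $V$ has annihilator $I$.

Arcs can be perturbed as follows.

(2.2) *For any series $F\ne0$, arc $\gamma$ and integer $M\ge1$, there is $v\in\mathbb R^d$ with $F(\gamma(s)+s^Mv)\neq0$.*

To see this, note that $F(\gamma(s)+u)$ is a nonzero series in $(s,u)$. The substitution $u=s^Mv$ takes distinct monomials to distinct monomials. Hence the coefficient of some power of $s$ is a nonzero polynomial in $v$.

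Call $H\in\mathcal R$ *definite* if $|H^{[n]}(x)|\ge c|x|^M$ near $0$ for some $c>0$ and some integers $n\ge M\geq 0$. Say that such an $H$ *dominates* $a\in\mathcal R$ if $a^{[n]}=O(|H^{[n]}|)$ near $0$. Neither property depends on the choice of $n\ge M$. An ideal $I$ is *closed under bounded division* if

$$HG=a_1F_1+\cdots+a_lF_l \tag{2.3}$$

implies $G\in I$, whenever $F_1,\ldots,F_l\in I$ and $H$ is definite and dominates every $a_j$.

**Lemma 2.2.** *A series $H\in\mathbb R[[x,y]]$ which is not definite vanishes on some nonzero arc.*

*Proof.* We may assume that $H$ is neither zero nor a unit. Both properties in the statement are unaffected by linear changes of variables and by unit factors. By the Weierstrass preparation theorem, we may therefore take

$$H=y^e+\sum_{j<e}w_j(x)y^j,\qquad w_j(0)=0.$$

By Puiseux's theorem, there is an integer $b\geq1$ such that for both signs

$$H(\pm s^b,y)=\prod_{l=1}^e\bigl(y-\phi_l^\pm(s)\bigr),\qquad \phi_l^\pm\in s\,\mathbb C[[s]].$$

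If some $\phi_l^\pm$ is real, it gives the required arc.

Suppose that none is real. Let $\mu$ bound $\sum_l\operatorname{ord}\operatorname{Im}\phi_l^\pm$ for both signs. Obtain $\tilde H$ by truncating the $w_j$ at a degree greater than $e\mu$. Comparison with the product of the truncated factors gives $|\tilde H(\pm s^b,y)|\ge cs^\mu$ for small $s>0$ and real $|y|\le1$. Thus, near the origin,

$$|\tilde H(x,y)|\ge c|x|^\mu\quad\text{and}\quad |\tilde H(x,y)|\ge|y|^e-C|x|.$$

Use the second bound when $|y|^e\ge2C|x|$ and the first otherwise. This gives $|\tilde H|\ge c'|(x,y)|^{e\mu}$, so $H$ is definite. □

A design which stays away from the origin has $V=\{0\}$. The other spaces are described by the next theorem.

**Theorem 2.1.** *Let $V$ be a nonzero subspace of $\mathcal D$, and assume that $d\le2$ or $\dim V<\infty$. Then (i)–(iv) below are equivalent.*

*(i) $V$ is the consistent space of some design.*

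*(ii) $V^\perp$ is an ideal closed under bounded division.*

*(iii) $V$ is spanned by arcs.*

*(iv) $V$ is the consistent space of a design which converges to $0$ and lies on countably many polynomial arcs, at most $\dim V$ in number.*

*The implications (iii) ⇒ (iv) ⇒ (i) ⇒ (ii) hold without the assumption on $d$ and $\dim V$.*

*Proof.* Put $I=V^\perp$.

**"(i) ⇒ (ii)".** Suppose that (2.3) holds, with $M$ as in the definition of definiteness. Fix $r$ and put $n=r+M(r+1)+2$. By Lemma 2.1, there are bad $C^n$ germs $f_j$ with the same $n$-jets as the $F_j$. The $C^n$ germ

$$\rho=\sum_j a_j^{[n]}f_j-H^{[n]}G^{[n]}$$

has zero $n$-jet. For $|\beta|\le r$ we have

$$\partial^\beta\rho=O(|x|^{n-r}),\qquad \partial^\beta(1/H^{[n]})=O(|x|^{-M(r+1)}).$$

So all derivatives of $\rho/H^{[n]}$ of order at most $r$ are $O(|x|^2)$. This quotient therefore extends to a $C^r$ germ with zero $r$-jet.

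It follows that $g=G^{[n]}+\rho/H^{[n]}$ is $C^r$ and has the $r$-jet of $G$. Away from $0$ it equals $\sum_j(a_j^{[n]}/H^{[n]})f_j$. Hence $|g|\le C\sum_j|f_j|$ near $0$, including at $0$ by continuity, and $g$ is bad. Since $r$ was arbitrary, $G\in I$.

**"(ii) ⇒ (iii)".** We verify (2.1). If $I=0$, it follows from (2.2). If $d=1$, every nonzero ideal is generated by a power of $x$, and $\gamma(s)=s$ works.

In the remaining cases we can write

$$I=FJ,\qquad F\neq0,\qquad J\supset\mathfrak m^n,$$

for some ideal $J$ and some $n$. If $\dim V<\infty$, take $F=1$. Otherwise $d=2$, and we take for $F$ the greatest common divisor of the generators of $I$. Then $J$ lies in no prime of height one, so it contains a power of $\mathfrak m$. Let $G\notin I$.

*Case 1: $G=FG'$.* Then $G'\notin J$, so the polynomial $Q=G'^{[n]}$ is not in $J$. Choose polynomial generators $P_j$ of $J$, including all monomials of degree $n$. The polynomial $H=\sum P_j^2$ is definite.

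If $Q^2=O(H)$ near $0$, then $H$ dominates each $QP_j$. The identity

$$H\cdot FQ=\sum_j(QP_j)(FP_j)$$

would then give $FQ\in I$, that is, $Q\in J$. So $Q^2/H$ is unbounded in every punctured neighborhood of $0$.

Apply curve selection at $(0,0)$ to the set $\{(x,w):w>0,\ wQ(x)^2>H(x)\}$. We obtain an arc $\gamma$ with

$$k:=\operatorname{ord}_\gamma Q<\operatorname{ord}_\gamma P_j\quad\text{for all }j.$$

Since $G'-Q\in J$, also $\operatorname{ord}_\gamma G'=k$. By (2.2), we can alter $\gamma$ in degree $k+1$ so that $\operatorname{ord}_\gamma F<\infty$. This preserves the preceding relations, and (2.1) follows.

*Case 2: $F$ does not divide $G$.* Here $d=2$. There are an irreducible $H$ and an integer $b\ge0$ such that $H^{b+1}$ divides $F$, while $G=H^bG'$ with $H\nmid G'$.

We claim that $H$ is not definite. Otherwise it dominates $x_j^M$ for some $M$ and $j=1,2$. Bounded division, applied to

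$$H\cdot(F/H)x_j^{M+n}=x_j^M\cdot Fx_j^n,$$

shows that $(F/H)x_j^{M+n}\in I\subset(F)$. Then $H$ divides a power of $x_1$ and a power of $x_2$, which is impossible.

By Lemma 2.2, $H$ vanishes on a nonzero arc $\gamma_0$. The series vanishing on $\gamma_0$ form a nonmaximal prime ideal containing $H$. As $d=2$, this ideal is $(H)$. Hence $k=\operatorname{ord}_{\gamma_0}G'$ is finite.

By (2.2), choose $\gamma=\gamma_0+s^{k+1}v$ on which $H$ does not vanish. Then $\operatorname{ord}_\gamma G'=k<\operatorname{ord}_\gamma H<\infty$, and

$$\operatorname{ord}_\gamma G<(b+1)\operatorname{ord}_\gamma H\le\operatorname{ord}_\gamma F.$$

Since $I\subset(F)$, this proves (2.1).

**"(iii) ⇒ (iv)".** The dimension of $\mathcal D$ is countable. We can therefore write $V=\sum_jV(\gamma_j,k_j)$, with polynomial arcs and at most $\dim V$ terms. In particular $I$ is an ideal. Let $f_1,\ldots,f_l$ be smooth functions whose Taylor series generate it. Then $f_h(\gamma_j(s))=O(s^{k_j+1})$ for all $h$ and $j$.

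Put $s_{ji}=i^{-1/(2k_j+1)}$, so that

$$\sum_is_{ji}^{2k_j}=\infty,\qquad\sum_is_{ji}^{2k_j+2}<\infty.$$

Choose $i_j$ so large that $|\gamma_j(s_{ji})|<1/j$ for $i\ge i_j$, and

$$\sum_h\sum_{i\ge i_j}f_h(\gamma_j(s_{ji}))^2<2^{-j}.$$

Arrange all the points $\gamma_j(s_{ji})$, $i\ge i_j$, in one sequence. This design converges to $0$. Let $V'$ be its consistent space.

The $f_h$ are bad, so Lemma 2.1 gives $I\subset V'^\perp$, that is, $V'\subset V$.

Conversely, let $g$ be a $C^{k_j}$ germ such that $g\circ\gamma_j$ has a nonzero derivative of order at most $k_j$ at $0$. Then $|g(\gamma_j(s))|\ge cs^{k_j}$ for small $s>0$, so $g$ is not bad. By Lemma 2.1, $V(\gamma_j,k_j)\subset V'$ for each $j$. Thus $V'=V$.

Finally, (iv) is a special case of (i). □

## 3. Discussion.

The finite dimensional case of Theorem 2.1 corresponds to limiting points of finite degree. At such points the theorem is a statement about each fixed Sobolev space of sufficiently high order.

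**Corollary 3.1.** *The consistent space $V$ is finite dimensional if and only if*

$$\sum_{t_i\in N}|t_i|^{2k}<\infty \tag{3.1}$$

*for some integer $k\geq1$ and some neighborhood $N$ of $0$. In that case $V^\perp$ consists of the series $G$ for which the polynomial $G^{[k-1]}$ is a bad germ. Moreover, every element of $V$ is a c.e.b.l. functional on $W_2^m$ for every $m>k+d/2$.*

*Proof.* Suppose that all operators in $V$ have order less than $k$. By Lemma 2.1, there are bad germs $g_\alpha=x^\alpha+o(|x|^k)$ for all $|\alpha|=k$. Since $\sum g_\alpha^2\ge c|x|^{2k}$ near $0$, (3.1) follows.

Conversely, under (3.1) a $C^k$ germ is bad exactly when its $(k-1)$-jet is bad. The remaining assertions follow from Lemma 2.1 and (1.2). □

The presence of errors is what makes the finite dimensional case rich. Observations without error correspond to designs in which every point is repeated infinitely often. For those designs, (3.1) forces $\dim V\le1$.

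In one variable, the estimability of a derivative does not depend on $m$ once that derivative is a bounded functional. In several variables it may.

**Example 1.** Take $t_i=(s_i^2,s_i^7)$ with $s_i=i^{-1/15}$. The functional $f_y(0)$ is bounded on $W_2^3$. It is not estimable there, because $y-|x|^{7/2}$ is bad. For smoother $f$, however, $f_y(0)$ is the coefficient of $s^7$ in $f(s^2,s^7)$. Since $\sum s_i^{14}=\infty$, it is estimable on $W_2^9$.

The next example shows how bounded division restricts $V$, and why Theorem 2.1 needs its hypothesis.

**Example 2.** Let $d=2$. If $\partial_1\partial_2$ and $\partial_1^2-\partial_2^2$ are consistent, then so is $\partial_1^2+\partial_2^2$.

Indeed, $V^\perp$ is an ideal annihilated by these two operators, so each $F\in V^\perp$ has 2-jet $c(x_1^2+x_2^2)$. If $c\ne0$, then $F$ is definite and dominates $x_1x_2$. Taking $H=F_1=F$ and $G=a_1=x_1x_2$ in (2.3) gives $x_1x_2\in V^\perp$, a contradiction. So $c=0$ always, as asserted.

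Now let $d\ge3$. The polynomial $P=x_1^2+x_2^2$ is irreducible in $\mathcal R$ and vanishes on the third axis. By the Theorem in the Appendix, $(P)^\perp$ is a consistent space. It contains $\partial_1\partial_2$ and $\partial_1^2-\partial_2^2$, but not $\partial_1^2+\partial_2^2$. It is not spanned by arcs, since $x_1x_2\notin(P)$ while $\operatorname{ord}_\gamma(x_1x_2)\ge\operatorname{ord}_\gamma P$ for every arc.

We do not classify the infinite dimensional consistent spaces for $d\ge3$. Nor do we treat a fixed $m$ outside the range of Corollary 3.1. For consistent sets, however, the classification is complete in every dimension.

## 4. Partial derivatives.

Let $A\subset\mathbb N^d$ be a lower set and put $S=\mathbb N^d\setminus A$. Then $S$ has finitely many minimal elements. If $d=2$ and $S\ne\emptyset$, the convex hull of $S$ is an unbounded polygon, its *Newton polygon*. The vertices of this polygon belong to $S$, and its bounded edges have negative slopes. The other lattice points on those edges may belong to either $A$ or $S$.

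We need an elementary fact, which is a form of Descartes' rule of signs. The *support* of a polynomial or series is the set of exponents with nonzero coefficients.

**Lemma 4.1.** *Let $T\subset\{0,\ldots,n\}$ contain $0$ and $n$. If a real polynomial with support $T$ has only real roots, then $T$ omits no two consecutive elements of $\{0,\ldots,n\}$. Conversely, if $T$ has this property, it is the support of a real polynomial with $n$ simple real roots.*

*Proof.* Suppose that $\pi$ is nonconstant and has only real roots. By Rolle's theorem and a count of roots, $\pi'$ has only real roots, and every multiple root of $\pi'$ is a multiple root of $\pi$. If the coefficients of $u^l$ and $u^{l+1}$ vanish, then $0$ is a multiple root of $\pi^{(l)}$. Hence $\pi(0)=0$, contrary to $0\in T$.

For the converse, start from the constant $1$ and add the terms in increasing order of degree. Give each new term a very small coefficient, with sign opposite to that of the previous leading coefficient. The old simple real roots persist. If the degree rises by one, there is one new large real root. If it rises by two, the signs at $\pm\infty$ are both reversed, so there are two. □

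**Theorem 4.1.** *Let $A\subset\mathbb N^d$.*

*(a) If $d\ne2$, then $A$ is the consistent set of some design if and only if it is a lower set.*

*(b) If $d=2$, then $A$ is the consistent set of some design if and only if it is a lower set and*

(4.1) *no two consecutive lattice points on a bounded edge of the Newton polygon of $\mathbb N^2\setminus A$ both belong to $A$.*

By analogy with Li's consistent regions, let $C_\alpha$ be the set of interior points of $K$ at which $\partial^\alpha$ is consistent. The complement of an $a\times b$ rectangle of indices has one bounded edge. That edge has $\gcd(a,b)-1$ interior lattice points, all in the rectangle. This gives the following consequence.

**Corollary 4.1.** *Let $d=2$ and $a,b\ge1$. The set $\{(i,j):i<a,\ j<b\}$ is a consistent set if and only if $\gcd(a,b)\le2$. Equivalently, the inclusion*

$$C_{(a-1,b-1)}\subset C_{(a,0)}\cup C_{(0,b)}$$

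*holds for every design if and only if $\gcd(a,b)\ge3$.*

*Proof of Theorem 4.1.*

**Necessity.** Let $I=V^\perp$ for the given design. The complement $S$ of the consistent set is the union of the supports of the elements of $I$. Since $I$ is an ideal, $A$ is a lower set.

Let $d=2$ and consider a bounded edge. Its lattice points are

$$\alpha_j=(a-jq,\ b+jp),\qquad 0\le j\le n,$$

where $p$ and $q$ are coprime positive integers. Give $x$ weight $p$ and $y$ weight $q$. No element of $I$ has a term of weight less than $w=pa+qb$. Its terms of weight $w$ add up to

$$x^ay^b\pi(y^p/x^q),\qquad\deg\pi\le n.$$

We call $\pi$ its *edge polynomial*.

Since $\alpha_0,\alpha_n\in S$ and $I$ is a linear space, some $F\in I$ has $\pi(0)\ne0$ and $\deg\pi=n$. Write $\pi=\pi_1\pi_2$, where $\pi_1$ has only real roots and $\pi_2$ is positive on $\mathbb R$. Let $\nu=\deg\pi_2$. We claim that

(4.2) *for $0\le j\le\nu$, the polynomial $u^j\pi_1(u)$ is the edge polynomial of an element of $I$.*

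Consider the weighted homogeneous polynomials

$$U=x^{a-q\nu}y^b\pi_1(y^p/x^q),\qquad W=x^{q\nu}\pi_2(y^p/x^q).$$

Their weights $w_1$ and $w_2=pq\nu$ add up to $w$. They have no common complex zero other than possibly the origin, so they are coprime.

Every weighted form of weight greater than $w$ lies in $(U,W)$. This is clear if $U$ or $W$ is constant. Otherwise, the graded ring $\mathbb R[x,y]/(U,W)$ has Hilbert series

$$\frac{(1-z^{w_1})(1-z^{w_2})}{(1-z^p)(1-z^q)},$$

which is a polynomial of degree $w-p-q$.

We can therefore factor $F$ as

$$F=\hat U\hat W,\qquad \hat U=U+U_1+U_2+\cdots,\qquad \hat W=W+W_1+W_2+\cdots,$$

where $U_k$ and $W_k$ have weights $w_1+k$ and $w_2+k$. Indeed, at step $k$ one only has to express a known form of weight $w+k$ as $UW_k+WU_k$.

The polynomial $W$ is a positive definite form of degree $\nu$ in $(x^q,y^p)$. Hence $W\ge c\rho^{w_2}$, where $\rho=|x|^{1/p}+|y|^{1/q}$. A monomial of weight $k$ is $O(\rho^k)$. It follows that $\hat W$ is definite and dominates the monomials $M_j=x^{q(\nu-j)}y^{pj}$, $0\le j\le\nu$.

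By Theorem 2.1, $I$ is closed under bounded division. From $\hat W\cdot\hat UM_j=M_jF$ we get $\hat UM_j\in I$. Its edge polynomial is $u^j\pi_1(u)$, which proves (4.2).

Suppose now that $\alpha_l,\alpha_{l+1}\in A$. Then the coefficients of $u^l$ and $u^{l+1}$ vanish in every polynomial in (4.2). If $l\le\nu$, the choice $j=l$ contradicts $\pi_1(0)\ne0$. If $l>\nu$, the choice $j=\nu$ contradicts Lemma 4.1 for $\pi_1$. Thus (4.1) holds.

**Sufficiency.** A design staying away from $0$ gives $A=\emptyset$. A dense design gives $A=\mathbb N^d$, since its only continuous bad function is zero. For $d=1$, apply Theorem 2.1 with $\gamma(s)=s$.

In the remaining cases, let $\beta_1,\ldots,\beta_k$ be the minimal elements of $S$, and consider

$$P=\sum_{l=1}^kc_lx^{\beta_l},\qquad c_l\ne0\ \text{ for all } l.$$

The union of the supports of the multiples of $P$ is exactly $S$. So it is enough to show that $(P)^\perp$ is a consistent space. By the Theorem in the Appendix, we need only choose the $c_l$ so that

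(4.3) *every irreducible factor of $P$ in $\mathcal R$ vanishes on a nonzero analytic arc.*

*Case 1: $d=2$.* The points of $S$ on bounded edges are minimal in $S$. By (4.1) and Lemma 4.1, we can choose their coefficients so that every edge polynomial of $P$ has only simple real roots. The choices for successive edges are made to agree at common vertices by multiplying by nonzero constants. Put the remaining $c_l$ equal to $1$.

Let $H$ be an irreducible factor of $P$. If $H$ is a unit times $x$ or $y$, it vanishes on an axis. Otherwise $H$ contains a pure power of each variable. So for some coprime positive weights $(p,q)$, its part of lowest weight, $\operatorname{in}(H)$, is not a monomial.

Since $\operatorname{in}(P)=\operatorname{in}(H)\operatorname{in}(P/H)$, these weights belong to a bounded edge for $P$. Moreover, $\operatorname{in}(H)$ vanishes where $y^p/x^q=u_0$, for some root $u_0$ of the edge polynomial. This root is real, simple and nonzero. One of $p,q$ is odd, so $u_0=\eta^p/\xi^q$ for some nonzero real $\xi,\eta$.

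Let $w$ be the weight of $\operatorname{in}(P)$. At $s=0$, the polynomial $s^{-w}P(\xi s^p,zs^q)$ has the simple zero $z=\eta$. The implicit function theorem gives an analytic arc $(\xi s^p,z(s)s^q)$, with $z(0)=\eta$, on which $P$ vanishes. Because the zero is simple, $\operatorname{in}(P/H)(\xi,\eta)\ne0$. So $P/H$ does not vanish on this arc, and $H$ does.

*Case 2: $d\ge3$.* Write $P=x^\beta Q$ with $Q=\sum c_lM_l$, where no variable divides all the monomials $M_l$. Each variable vanishes on an axis, so only the factors of $Q$ need attention. We may assume $k\ge2$. Then no $M_l$ divides another, and none is constant.

By Bertini's theorem, for $(c_l)$ outside a proper algebraic set, every common complex zero of $Q$ and its gradient is a common zero of the $M_l$. Choose such real nonzero $c_l$. Their signs may be prescribed freely. If pure powers of both $x_1$ and $x_2$ occur among the $M_l$, give these two coefficients opposite signs. By Hilbert's Nullstellensatz, a power of each $M_l$ lies in the ideal generated by $Q$ and its first derivatives.

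Suppose that $Q=HH'$ in $\mathcal R$, with $H$ irreducible and $H'$ not a unit. A prime $\mathfrak p$ minimal over $(H,H')$ has height at most two. It contains $Q$ and its first derivatives, hence every $M_l$. As no variable divides all the $M_l$, it contains two distinct variables $x_i,x_j$. Therefore $\mathfrak p=(x_i,x_j)$. Since $d\ge3$, there is a third coordinate axis, and $H$ vanishes on it.

Suppose finally that $Q$ is irreducible. If it vanishes on the first or second axis, we are done. Otherwise pure powers of $x_1$ and $x_2$ both occur. Then $Q$ has opposite signs at $(s,0,\ldots,0)$ and $(0,s,0,\ldots,0)$ for every $s>0$, so it has a zero between these points. Curve selection in $\{Q=0,\ |x|^2>0\}$ gives the required arc. This proves (4.3) and the theorem. □

In simple cases a design can be written down directly.

**Example 3.** Take $t_i=(s_i^4,s_i^3)$ with $s_i=i^{-1/35}$. For $a<3$ and $b<4$, the number $4a+3b\le17$ has only one representation of this form in nonnegative integers. So the coefficient of $s^{4a+3b}$ in $f(s^4,s^3)$ is $\partial_x^a\partial_y^bf(0)/(a!\,b!)$. Since $\sum s_i^{34}=\infty$, these twelve derivatives are consistent. No other partial derivative is, because all polynomial multiples of $x^3-y^4$ are bad.

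Thus the $3\times4$ rectangle is a consistent set. By Corollary 4.1, the $3\times3$ rectangle is not.

## Appendix. Designs for principal ideals.

**Theorem.** *Let $d\ge2$, and let $P$ be a nonzero polynomial with $P(0)=0$. Suppose that every irreducible factor of $P$ in $\mathcal R$ vanishes on a nonzero analytic arc. Then $(P)^\perp$ is the consistent space of some design.*

The real zero set of $P$ may be too small to serve as the design, as happens for $x_1^2+x_2^2$. We shall enlarge it by a perturbation which leaves the Taylor series at $0$ unchanged.

For $\nu\ge1$, let $\Pi_\nu$ be the space of polynomials in $u=(u_1,\ldots,u_d)$ of degree less than $\nu$, with a fixed norm. Put $\Pi_\nu=\{0\}$ for $\nu\le0$. Let $j_t^\nu g\in\Pi_\nu$ be the Taylor polynomial of $g(t+u)$, and let

$$E_t^\nu=\{j_t^\nu(QP):Q\text{ a polynomial}\}.$$

**Lemma.** *Suppose that $P$ vanishes to order $e\ge1$ at $t$. There are polynomials $p_h$, $h>0$, of degree less than $e$ and with coefficients $O(h)$, having the following property. For each $\nu$ there is a constant $C$ such that, for all sufficiently small $h$,*

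$$\operatorname{dist}(j_t^\nu g,E_t^\nu)\le Ch\|g\|_{C^\nu}$$

*whenever $g$ is $C^\nu$ on the ball $|x-t|\le(e+2)h$ and vanishes at all zeros of $P+p_h$ in that ball.*

*Proof.* Use coordinates $u=(u',u_d)$ centered at $t$, rotated so that the coefficient $a$ of $u_d^e$ in $P$ is nonzero. Put

$$p_h=a\Bigl\{\prod_{l=1}^e(u_d-lh)-u_d^e\Bigr\}.$$

Then $h^{-e}(P+p_h)(hv)$ is a polynomial in $(h,v)$. At $h=0$, $v'=0$ it equals $a\prod_l(v_d-l)$. By continuity of signs, there is $\delta\in(0,1)$ such that, for $h\le\delta$ and $|v'|\le\delta$, it has a real root $v_d=\psi_l$ within $1/4$ of each $l=1,\ldots,e$.

Write $j=j_t^\nu$. Let $\Pi'$ be the subspace of $\Pi_\nu$ of polynomials of degree less than $e$ in $u_d$. Consider the linear map

$$\Pi_{\nu-e}\times\Pi'\to\Pi_\nu,\qquad (Q,R)\mapsto j(QP)+R.$$

If $Q\ne0$, the lowest homogeneous part of $QP$ has total degree less than $\nu$ and degree at least $e$ in $u_d$. So the map is injective. The dimensions agree, so it is bijective.

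For small $h$, the map remains bijective, with uniformly bounded inverse, when $P$ is replaced by $P+p_h$. Normalizing $\|g\|_{C^\nu}\le1$, we can write

$$jg=j\bigl(Q(P+p_h)\bigr)+R,\qquad \|Q\|+\|R\|=O(1).$$

Both $g$ and $P+p_h$ vanish at the points $h(v',\psi_l)$. By Taylor's theorem, $R=O(h^\nu)$ at these points.

The $e$ nodes $\psi_l$ are bounded and at least $1/2$ apart. Lagrange interpolation in $v_d$ therefore gives $R(hv)=O(h^\nu)$ uniformly for $|v'|\le\delta$, $|v_d|\le1$. Hence all coefficients of $v\mapsto R(hv)$ are $O(h^\nu)$. Since $\deg R<\nu$, we get $\|R\|=O(h)$. Thus

$$jg-j(QP)=j(Qp_h)+R=O(h).\qquad\square$$

*Proof of the Theorem.* Choose one analytic arc for each irreducible factor of $P$. Choose points $\tau_n=\gamma_n(s_n)$, where $\gamma_n$ runs through each of these finitely many arcs infinitely often, such that

$$0<s_n<1,\qquad s_n\to0,\qquad |\tau_1|<1/2,\qquad 0<|\tau_{n+1}|<|\tau_n|/4.$$

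The balls of radius $|\tau_n|/2$ about the $\tau_n$ are disjoint. Let $\chi_n$ be a smooth function supported in the $n$th ball and equal to $1$ near $\tau_n$.

Apply the Lemma at $\tau_n$, and write $q_n$ for the polynomial $p_h$ obtained there. Take $h$ so small that:

* $\chi_n=1$ on the ball in the Lemma;
* $\|\chi_nq_n\|_{C^n}\le2^{-n}$;
* for every $\nu\le n$, the Lemma applies with $Ch\le s_n^n$.

The function

$$\tilde P=P+\sum_n\chi_nq_n$$

is $C^\infty$, and its Taylor series at $0$ is $P$. As the design, take a countable dense subset of $\{x\in K:\tilde P(x)=0\}$ and repeat each point infinitely often. Let $V$ be its consistent space. Since $\tilde P$ is bad, $(P)\subset V^\perp$. It remains to show that $P$ divides every $G\in V^\perp$.

Fix one of the chosen arcs $\gamma$ and an integer $\nu$. For $r>\nu$, Lemma 2.1 gives a bad $C^r$ germ $g$ with the $r$-jet of $G$. This germ vanishes at all zeros of $\tilde P$ near $0$, so the Lemma applies to it at $\tau_n$ for large $n$. Along the subsequence with $\gamma_n=\gamma$, we also have $j_{\tau_n}^\nu(g-G^{[r]})=O(s_n^{r-\nu})$. Hence, along this subsequence,

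$$\operatorname{dist}\bigl(j^\nu_{\gamma(s_n)}G^{[r]},\,E^\nu_{\gamma(s_n)}\bigr)=O(s_n^{r-\nu}). \tag{A.1}$$

Let $(u)$ denote the ideal generated by $u_1,\ldots,u_d$. The space $E^\nu_{\gamma(s)}$ is spanned by the vectors

$$e_\beta(s)=u^\beta P(\gamma(s)+u)\bmod (u)^\nu,\qquad|\beta|<\nu,$$

whose coordinates are analytic in $s$. Let $\Lambda(s)$ be any row vector of analytic germs which annihilates all the $e_\beta(s)$. By (A.1), the analytic function $\Lambda(s)\,j^\nu_{\gamma(s)}G^{[r]}$ has order at least $r-\nu$ at $0$. Letting $r\to\infty$, we find that $\Lambda$ annihilates the formal vector $G(\gamma(s)+u)\bmod(u)^\nu$.

The rank of a matrix is unchanged by extending the field. So these $\Lambda$ span the annihilator of the $e_\beta$ over the field $\mathbb R((s))$ of formal Laurent series. The formal vector therefore lies in the span of the $e_\beta$ over that field. Identify $\mathbb R[[s,u]]$ with $\mathcal R[[s]]$ by $x=\gamma(s)+u$. We have shown that for every $\nu$ there is an integer $b$ such that

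$$s^bG\in(P)+(u)^\nu\quad\text{in }\mathcal R[[s]].$$

Localize at the prime $(u)$, where $s$ becomes a unit, and apply Krull's intersection theorem. It follows that $P$ divides $UG$ in $\mathcal R[[s]]$ for some $U\notin(u)$.

Let $H$ be an irreducible factor of $P$ vanishing on $\gamma$, and let $a$ be its multiplicity in $P$. Then $H\in(u)$, so $H$ does not divide $U$. Also $H$ is prime in $\mathcal R[[s]]$, because $(\mathcal R/(H))[[s]]$ is a domain. Hence $H^a$ divides $G$ in $\mathcal R[[s]]$. Setting $s=0$ shows that it does so in $\mathcal R$.

Every irreducible factor of $P$ vanishes on one of the chosen arcs. So $P$ divides $G$, and $V=(P)^\perp$. □

## References

Brumfiel, G.W. (1979). *Partially Ordered Rings and Semi-Algebraic Geometry.* Cambridge University Press.

Fefferman, C. and Shaviv, A. (2022a). A property of ideals of jets of functions vanishing on a set. arXiv:2210.08687.

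Fefferman, C. and Shaviv, A. (2022b). Classification of implication-closed ideals in certain rings of jets. arXiv:2211.13158.

Gaffney, T. (1992). Integral closure of modules and Whitney equisingularity. *Invent. Math.* **107** 301–322.

Hartshorne, R. (1966). Connectedness of the Hilbert scheme. *Publ. Math. IHÉS* **29** 5–48.

Lejeune-Jalabert, M. and Teissier, B. (2008). Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.* **17** 781–859.

Li, K.-C. (1982). Regression models with infinitely many parameters: consistency of bounded linear functionals. Mimeograph Series #82-10, Department of Statistics, Purdue University. Published in *Ann. Statist.* **12** (1984) 601–611.

Matsumura, H. (1986). *Commutative Ring Theory.* Cambridge University Press.

Milnor, J. (1968). *Singular Points of Complex Hypersurfaces.* Princeton University Press.

Pistone, G. and Wynn, H.P. (1996). Generalised confounding with Gröbner bases. *Biometrika* **83** 653–666.

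Wu, C.F. (1980). Characterizing the consistent directions of least squares estimates. *Ann. Statist.* **8** 789–801.

Zariski, O. (1938). Polynomial ideals defined by infinitely near base points. *Amer. J. Math.* **60** 151–204.
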